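# Asymptotically sharp convergence thresholds for Newton-like-iterative methods with a positive semidefinite inner iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**: Suppose that a Newton-like method reduces the error by a factor $q$ when its linear equations are solved exactly. We ask how small $q$ must be if convergence is to survive every truncation of the inner iteration. The inner iteration starts from zero and has a fixed, self-adjoint, positive semidefinite iteration matrix $H$ with $\|H\|=1-1/\kappa<1$. We prove that the reciprocal of the threshold is $\Gamma-O(\ln 2\Gamma)$, where $\Gamma=\max_{\|y\|=1}\sum_{j\ge0}\|(I-H)H^jy\|$. The smallest threshold for given $\kappa$ is $(2+o(1))/\sqrt{\ln\kappa}$, whereas the theory of inexact Newton-like methods guarantees $1/(2\kappa-1)$. If the equation is differentiable and the splitting is continuous at the solution, a relative Jacobian error below an absolute constant already gives local convergence under every truncation.

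**Key words**: nonlinear equations; Newton-like-iterative methods; two-stage methods; inner iterations; convergence threshold; affine invariance

## 1 Introduction

Let $x^*$ solve the system $f(x)=0$, where $f:D\subseteq R^N\to R^N$. A Newton-like method corrects $x_k$ by the solution of $A_ks=-f(x_k)$, with $A_k=A(x_k)$ nonsingular. Split $A_k=B_k-C_k$ with $B_k$ nonsingular, put $H_k=B_k^{-1}C_k$, and replace the exact solution by $M_k\ge1$ steps of the splitting iteration started from zero. This gives the Newton-like-iterative method [1-4]

$$x_{k+1}=x_k-(I-H_k^{M_k})A_k^{-1}f(x_k),\quad k=0,1,\cdots. \tag{1}$$

Following Ypma [2], Wu [1] studied Eq.(1) under the affine invariant conditions

$$\|f'(x^*)^{-1}f'(x)-I\|\le\lambda\|x-x^*\|,\quad \|A(x)^{-1}f'(x^*)\|\le\omega_1,\quad \|A(x)^{-1}f'(x^*)-I\|\le\omega_2 \tag{2}$$

for $f$ continuously differentiable in a ball $S(x^*,r)$. They imply

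$$\|x-A(x)^{-1}f(x)-x^*\|\le q\|x-x^*\|,\quad x\in S(x^*,r), \tag{3}$$

with $q=\omega_2+\lambda\omega_1r/2$. Exact inner solutions therefore give convergence when $q<1$. For Eq.(1), Theorem 4.2 of Ref.[1] needs $\omega_2+\nu\omega_1<1$, where $\|H_k^{M_k}\|\le\nu$. If $\|H_k\|=1-1/\kappa$, the $M_k$ are arbitrary and $\omega_1=1+\omega_2$, this reads $\omega_2<1/(2\kappa-1)$. Does a slow inner iteration really call for so accurate an outer method?

Earlier results known to us are of two kinds. Those for general outer iterations require sufficiently accurate inner solutions [2,5,6], or have bounds that deteriorate like a power of $\kappa$, as for the related one-shot methods of Ref.[7]. Those that admit any numbers $M_k$ without such a loss use monotonicity, $H$-matrix structure or symmetry of the outer problem [8-10].

We impose structure only on the inner iteration. Except in Theorem 4.4, we take $H_k\equiv H$, and throughout we assume that

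$$H\text{ is self-adjoint and positive semidefinite},\qquad \|H\|=1-1/\kappa<1. \tag{4}$$

This holds in the energy norm when symmetric Gauss-Seidel, SSOR or sufficiently damped Jacobi is applied to a fixed symmetric positive definite $A$. It also allows $A_k=S_kA$ and $B_k=S_kB$, which describes relative errors in the values of $f$.

We determine the admissible size of $q$ in Eq.(3) for each $H$, with a relative error that vanishes as this size tends to zero. In the worst case it is $(2+o(1))/\sqrt{\ln\kappa}$. We also show that $\kappa$ disappears from the condition for local convergence when $f$ is differentiable and $A(x)$, $B(x)$ are continuous at $x^*$.

The quantity $\Gamma$ is the constant of discrete $\ell_\infty$ maximal regularity, a property studied in Ref.[11], and the sufficiency of $q\Gamma<1$ is the usual small-gain argument. The main work lies in the converse. The converse small-gain theorem of Ref.[12] uses perturbations with memory, while Eq.(3) bounds the perturbation by the current error alone. We make up for the missing memory by a recursive choice of the $M_k$. The result for continuous splittings is in the spirit of variable-step stability theorems for sectorial operators [13], although our factors do not commute.

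Section 2 estimates $\Gamma$. Section 3 analyses the error recurrence, and Section 4 applies the results to Eq.(1).

Below, $\|\cdot\|$ is the norm of a fixed inner product on $R^N$, or the subordinate matrix norm, and $S(x,r)$ is an open ball. The constants $c,c_0,c_1$ and those in $O(\cdot)$ are absolute, and $c$ may change from line to line.

## 2 The gain of the inner iteration

Define

$$\Gamma=\Gamma(H)=\max_{\|y\|=1}\sum_{j\ge0}\|(I-H)H^jy\|=\max_{\|v_j\|\le1}\Big\|\sum_{j\ge0}(I-H)H^jv_j\Big\|. \tag{5}$$

The two maxima agree by duality, and constant $v_j$ show that $\Gamma\ge1$.

**Lemma 2.1** Let $0<a\le b\le1$ and $\Lambda=\ln(b/a)$.

(i) If the eigenvalues of $I-H$ lie in $[a,b]$, then $\Gamma\le\frac12\sqrt\Lambda+3$.

(ii) If $a<b$, $0<\theta\le1$, and $I-H$ has an eigenvalue in $[\theta t,t]$ for every $t\in[a,b]$, then $\Gamma\ge\theta(\Lambda/2-3)/\sqrt\Lambda$.

**Proof** (i) Let $\|y\|=1$, $j_0=\lceil1/b\rceil$ and $j_1=\lceil1/a\rceil$. The terms of the first sum in Eq.(5) with $j<j_0$ contribute at most $bj_0\le2$. For $j\ge j_1$ the function $\mu(1-\mu)^j$ is nonincreasing on $[a,1]$, so these terms contribute at most $(1-a)^{j_1}<1/2$. For $0\le h<1$ we have

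$$\sum_{j\ge1}j(1-h)^2h^{2j}=\frac{h^2}{(1+h)^2}\le\frac14.$$

By the Cauchy-Schwarz inequality, the remaining terms contribute at most

$$\frac12\Big(\sum_{j_0\le j<j_1}\frac1j\Big)^{1/2}\le\frac12\sqrt{1+\Lambda}\le\frac12+\frac12\sqrt\Lambda.$$

(ii) Let $\mu(t)$ be the largest eigenvalue of $I-H$ not exceeding $t$. Choose a unit vector $y$ whose component in the eigenspace of $\mu$ has squared norm $\Lambda^{-1}\int_{\{t\in[a,b]:\,\mu(t)=\mu\}}dt/t$. Then

$$\|(I-H)H^jy\|^2\ge\frac{\theta^2}{\Lambda}\int_a^bt(1-t)^{2j}\,dt.$$

The same integral over $[0,1]$ is at least $(2j+2)^{-2}$. Over $[0,a]$ it is at most $a^2$, and over $[b,1]$ it is at most $b^2\exp(-2jb)$ when $j\ge1/b$. For such $j$,

$$\|(I-H)H^jy\|\ge\frac{\theta}{\sqrt\Lambda}\Big(\frac1{2j+2}-a-b\exp(-jb)\Big).$$

Sum over the integers $j\in[1/b,1/a]$. The first terms in the bracket add up to at least $(\Lambda-\ln3)/2$, and each of the two subtracted sums is at most 1. ∎

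## 3 Error recurrences with arbitrary numbers of inner iterations

Put $e_k=x_k-x^*$ and $u_k=e_k-A_k^{-1}f(x_k)$. Eqs.(1) and (3) become

$$e_{k+1}=H^{M_k}e_k+(I-H^{M_k})u_k,\qquad\|u_k\|\le q\|e_k\|. \tag{6}$$

We call any solution of Eq.(6) a *$q$-sequence*. Its $k$th step has *length* $M_k$ and *input* $u_k$. A *growing cycle* is a finite $q$-sequence with $e_0\ne0$ and $e_p=\rho e_0$ for some $\rho>1$. Repeating it with rescaled inputs gives $\|e_k\|\to\infty$. The *threshold* $q^*(H)$ is the supremum of the $q$ for which all infinite $q$-sequences tend to zero.

**Theorem 3.1** There is an absolute constant $c_0$ such that the following hold for every $H$ satisfying Eq.(4) and every $q>0$.

(i) If $q\Gamma<1$, every $q$-sequence satisfies $\|e_k\|\le\|e_0\|/(1-q\Gamma)$, and every infinite one tends to zero R-linearly.

(ii) If $1/q\le\Gamma-c_0\ln(2\Gamma)$, there is a growing cycle.

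Consequently,

$$\Gamma-c_0\ln(2\Gamma)\le\frac1{q^*(H)}\le\Gamma. \tag{7}$$

**Proof** (i) For $i<k$ put $t=M_i+\cdots+M_{k-1}\ge k-i$. Then $e_k=H^te_i+\sum_{j<t}(I-H)H^jv_j$, where each $v_j$ is one of $u_i,\dots,u_{k-1}$. By Eq.(5),

$$\|e_k\|\le\|H\|^{k-i}\|e_i\|+q\Gamma\max_{i\le j<k}\|e_j\|.$$

Induction with $i=0$ gives the stated bound. Now choose $p$ with $\|H\|^p+q\Gamma<1$. Then $\sup_{k\ge i}\|e_k\|$ is reduced at least by this factor whenever $i$ increases by $p$.

(ii) By taking $c_0$ large we may assume $\Gamma\ge9$. Put $m=\lceil\Gamma\rceil$ and $\ell=\lceil\Gamma/\ln\Gamma\rceil$. Fix an orthonormal eigenbasis of $H$. Nonnegativity and domination of vectors are meant coordinatewise in this basis.

*Step 1: separating the time scales.* Say that an eigenvalue $\mu$ of $I-H$ belongs to band $i\ge0$ if $m^{-4(i+1)}<\mu\le m^{-4i}$. Let $d$ be the band of the smallest eigenvalue $1/\kappa$.

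Let $z=\sum_j(I-H)H^jv_j$ attain the second maximum in Eq.(5). Its projection on any spectral subspace $X$ has norm at most $\Gamma(H|_X)$. For some residue class modulo $\ell$, the bands in that class carry at most $\Gamma^2/\ell$ of $\|z\|^2$. Discard these bands. Discard also the bands $0$, $d-1$ and $d$, which carry $O(\ln\Gamma)$ by Lemma 2.1(i).

The remaining bands between $1$ and $d-2$ form maximal runs of fewer than $\ell$ consecutive bands. Omit the runs that contain no eigenvalue. Let the others be the intervals $(a_i,b_i]$, $i=1,\dots,n$, in decreasing order, with spectral subspaces $X_i$. Then

$$b_1\le m^{-4},\qquad b_{i+1}\le m^{-4}a_i,\qquad 1/\kappa\le m^{-4}a_n. \tag{8}$$

Put $\Gamma_i=\Gamma(H|_{X_i})$, $\alpha_i=(1-8/m)\Gamma_i^2$ and $\alpha=\max_i\alpha_i$. We have $\sum_i\Gamma_i^2\ge\Gamma^2-\Gamma^2/\ell-O(\ln\Gamma)$, so $n\ge1$ when $c_0$ is large. Together with Lemma 2.1(i), this gives

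$$\sum_i\alpha_i\ge\Gamma^2-O(\Gamma\ln\Gamma),\qquad\alpha=O(\ell\ln m)=O(\Gamma). \tag{9}$$

*Step 2: filling one subspace in spite of pauses.* Fix $i$ and define the positive integers

$$\tau=\frac1{mb_i},\qquad\sigma=\frac\tau m,\qquad J=\frac m{a_i\tau}.$$

Put $P_j=H^{j(\tau+\sigma)+\sigma}(I-H^\tau)$. We claim that there are nonnegative unit vectors $v_0,\dots,v_{J-1}\in X_i$ with

$$\Big\|\sum_{j<J}P_jv_j\Big\|^2\ge\alpha_i. \tag{10}$$

Let $y\in X_i$ attain the first maximum in Eq.(5) for $H|_{X_i}$. Replacing its coordinates by their absolute values, we may take $y\ge0$. Set $v_j=P_jy/\|P_jy\|$. Taking the inner product with $y$ gives $\|\sum_jP_jv_j\|\ge\sum_j\|P_jy\|$.

Every eigenvalue $h$ of $H|_{X_i}$ is at least $1-b_i$, so

$$h^\sigma(1-h^\tau)\ge\tau h^{\sigma+\tau}(1-h)\ge(1-2/m)\tau(1-h).$$

Since $\|(I-H)H^ty\|$ is nonincreasing in $t$, it follows that

$$\sum_{j<J}\|P_jy\|\ge\Big(1-\frac2m\Big)\frac\tau{\tau+\sigma}\sum_{t<J(\tau+\sigma)}\|(I-H)H^ty\|.$$

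The terms of the full series with $t\ge J\tau$ add up to at most $\Gamma_i\|H^{J\tau}y\|\le\Gamma_i\exp(-m)\le\Gamma_i/m$. The right side is therefore at least $(1-4/m)\Gamma_i$, which proves Eq.(10).

*Step 3: the recursion.* A *program* in a spectral subspace $Y$ is a finite list of steps with lengths $M_k$ and nonnegative inputs $w_k\in Y$ such that

$$z_0=0,\qquad z_{k+1}=H^{M_k}z_k+(I-H^{M_k})w_k,\qquad\|w_k\|^2\le q^2(1+\|z_k\|^2). \tag{11}$$

Its *duration* is $\sum_kM_k$, and its *yield* is the final value of $1+\|z_k\|^2$. The term 1 will be supplied in Step 4 by the slowest eigenvector. Since $H^M$ and $I-H^M$ preserve nonnegativity, we have a comparison principle: if the inputs are multiplied by $\xi>0$ and applied from any nonnegative state, the resulting states dominate $\xi z_k$.

We construct programs $\mathcal P_i$ in $X_1\oplus\cdots\oplus X_i$ with duration at most $2m/a_i$ and yield at least $G_i$, where

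$$G_0=1,\qquad G_i=G_{i-1}(1+q^2\alpha_iG_{i-1}). \tag{12}$$

Let $\mathcal P_0$ be empty. Given $\mathcal P_{i-1}$, take $\tau,\sigma,J,v_j$ from Step 2. By Eq.(8), the duration of $\mathcal P_{i-1}$ is at most $\sigma$. The program $\mathcal P_i$ consists of two parts.

(a) For $j=J-1,J-2,\dots,0$, run $\mathcal P_{i-1}$ and then make one step of length $\tau$ with input $q\sqrt{G_{i-1}}\,v_j$.

(b) Run $\mathcal P_{i-1}$ once more, with its inputs multiplied by $\xi=(1+q^2\alpha_iG_{i-1})^{1/2}$.

By comparison, every run of $\mathcal P_{i-1}$ in (a) obeys the bound in Eq.(11) and ends in a state $z$ with $1+\|z\|^2\ge G_{i-1}$. The step after it therefore obeys that bound too.

The step that uses $v_j$ is followed by $j$ steps of length $\tau$ and $j+1$ runs of $\mathcal P_{i-1}$. Hence, throughout (b) and at its end, the $X_i$-component of the state dominates $q\sqrt{G_{i-1}}\sum_jP_jv_j$. By Eq.(10), its squared norm is at least $\xi^2-1$. The component in $X_1\oplus\cdots\oplus X_{i-1}$ dominates $\xi z_k$, where $z_k$ is the corresponding state of $\mathcal P_{i-1}$. So the state $z$ during (b) satisfies

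$$1+\|z\|^2\ge\xi^2(1+\|z_k\|^2).$$

Thus (b) obeys Eq.(11), and the yield is at least $\xi^2G_{i-1}=G_i$. The duration is at most $J\tau+(J+1)\sigma\le2m/a_i$, as required.

*Step 4: closing the cycle.* Eq.(12) gives $q^{-2}(G_{i-1}^{-1}-G_i^{-1})=\alpha_iG_{i-1}/G_i$. Since $1-x\le\ln(1/x)$, we get

$$\alpha_i\le q^{-2}(G_{i-1}^{-1}-G_i^{-1})+\alpha\ln(G_i/G_{i-1}).$$

Summation yields $\sum_i\alpha_i\le q^{-2}+\alpha\ln G_n$. On the other hand, Eq.(9) and the hypothesis give

$$\sum_i\alpha_i-\alpha\ln(9\Gamma^2)\ge\Gamma^2-c_1\Gamma\ln\Gamma,\qquad q^{-2}\le\Gamma^2-c_0\Gamma\ln(2\Gamma),$$

where $c_1$ does not depend on $c_0$. For $c_0>c_1$ we conclude that $G_n>9\Gamma^2\ge9/q^2$.

Let $\varphi$ be a unit eigenvector of $I-H$ for $1/\kappa$, and apply the steps of $\mathcal P_n$ to $e_0=2\varphi$. By Eq.(8), the coefficient of $\varphi$ stays at least $2(1-2m^{-3})\ge1$. Since $\varphi$ is orthogonal to all the $X_i$, Eq.(11) shows that we obtain a $q$-sequence. It ends at a vector $e$ with $q\|e\|\ge q\sqrt{G_n}>3$.

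The vector $u=(I-H^M)^{-1}(3\varphi-H^Me)$ tends to $3\varphi$ as $M\to\infty$. For large $M$ it is therefore an admissible input at $e$, and a step of length $M$ with this input leads to $3\varphi=\frac32e_0$. ∎

We next consider inputs $u_k=Ee_k$ with one fixed matrix $E$. This case needs a combinatorial estimate.

**Lemma 3.2** Let $M_1,\dots,M_k>0$ and $M_0=M_{k+1}=\infty$. For $i<j$ put

$$s_{ij}=\sum_{i<l<j}M_l,\qquad w_{ij}=\frac{M_i}{M_i+s_{ij}}\cdot\frac{M_j}{M_j+s_{ij}},$$

where $\infty/(\infty+s)=1$. If $0\le\varepsilon\le1/96$, then

$$\sum_{n\ge0}\ \sum_{0=i_0<i_1<\cdots<i_{n+1}=k+1}\varepsilon^n\,w_{i_0i_1}\cdots w_{i_ni_{n+1}}\le2.$$

**Proof** Let $L_{ij}$ be the set of $l$ with $i<l<j$ and $M_l\le\min(M_i,M_j)$. We first show that

$$\sum_{l\in L_{ij}}w_{il}w_{lj}\le24\,w_{ij}. \tag{13}$$

Write $x=s_{il}$, $y=s_{lj}$ and $s=s_{ij}=x+M_l+y$. Suppose $x\le y$. Then $M_l+y\ge s/2$ and $M_j+s\le2(M_j+y)$. Using also $M_l\le M_i$, we find

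$$\begin{aligned}\frac{w_{il}w_{lj}}{w_{ij}}&=\frac{M_i+s}{M_i+x}\cdot\frac{M_l}{M_l+x}\cdot\frac{M_l}{M_l+y}\cdot\frac{M_j+s}{M_j+y}\le4M_l\Big(\frac1s+\frac1{M_i+x}\Big)\frac{M_l}{M_l+x}\\&\le\frac{4M_l}s+\frac{4M_lM_i}{(M_i+x)^2}\le\frac{4M_l}s+8\Big(\frac{M_i}{M_i+x}-\frac{M_i}{M_i+x+M_l}\Big).\end{aligned}$$

When $M_i=\infty$ the second term is absent. The first terms sum to at most 4, and the second terms belong to a nonnegative telescoping series with sum at most 8. The case $x>y$ is symmetric, and Eq.(13) follows.

Let $Z_{ij}$ be the sum in the lemma, taken over the chains from $i$ to $j$ whose interior indices lie in $L_{ij}$. Cutting a chain at an interior index with largest $M_l$ gives

$$Z_{ij}\le w_{ij}+\varepsilon\sum_{l\in L_{ij}}Z_{il}Z_{lj}.$$

By Eq.(13) and induction on $j-i$, we have $Z_{ij}\le(1+96\varepsilon)w_{ij}\le2w_{ij}$. The required sum is $Z_{0,k+1}$, and $w_{0,k+1}=1$. ∎

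We use the following theorem on Ritt's condition [14,15]. If a bounded operator $T$ on a complex Banach space satisfies $\|(z-T)^{-1}\|\le K/|z-1|$ for all $|z|>1$, then $\|T^j\|$ and $(j+1)\|T^j(I-T)\|$ are bounded in $j\ge0$. The bounds depend only on $K$, as one sees by taking direct sums.

**Theorem 3.3** There are absolute constants $\omega_0>0$ and $c$ with the following property. Let $H$ satisfy Eq.(4), let $\|E\|\le\omega_0$, and put $T_M=H^M+(I-H^M)E$. Then, for all positive integers $M_1,\dots,M_k$,

$$\|T_{M_k}\cdots T_{M_1}\|\le c\,\vartheta^k,\qquad\vartheta=\Big(1-\frac1{2\kappa}\Big)^{\ln2/\ln(2\kappa)}.$$

**Proof** We work in the complexified space and first let $E$ be any complex matrix with $\omega=\|E\|\le1/2$. Put $T=T_1$ and $Q=I-T=(I-H)(I-E)$, which is invertible.

For $|z|>1$ and $0\le h<1$, we have $|z-h|\ge1-h$ and hence $|z-1|\le2|z-h|$. The identity $z-T=(z-H)[I-(z-H)^{-1}(I-H)E]$ then gives $\|(z-T)^{-1}\|\le4/|z-1|$. Therefore

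$$\|T^j\|\le c,\qquad\|T^jQ\|\le\frac c{j+1},\qquad\|T^j-H^j\|\le c\omega. \tag{14}$$

The third bound follows from the first by Schwarz's lemma, with $E$ replaced by $\zeta E/(2\omega)$, $|\zeta|\le1$.

The difference $R_M=T_M-T^M$ has the two expressions

$$R_M=(I-H^M)E-(T^M-H^M)=\sum_{j<M}(T^j-H^j)Q.$$

Moreover,

$$Q^{-1}(T^j-H^j)=\sum_{i<j}T^{j-1-i}(I-E)^{-1}EH^i,\qquad Q^{-1}(I-H^M)=(I-E)^{-1}\sum_{j<M}H^j.$$

These matrices have norms at most $cj\omega$ and $2M$, respectively. It follows that

$$\|R_M\|\le c\omega,\quad\|Q^{-1}R_M\|+\|R_MQ^{-1}\|\le cM\omega,\quad\|Q^{-1}R_MQ^{-1}\|\le cM^2\omega.$$

Put $\Phi_M=MQ(I+MQ)^{-1}$ and $\Phi_\infty=I$. Since $\Phi_M^{-1}=I+(MQ)^{-1}$, the last bounds show that

$$T_M=T^M+\Phi_MW_M\Phi_M,\qquad\|W_M\|\le c\omega. \tag{15}$$

The resolvent bound at $z=1+1/M$ gives $\|(I+MQ)^{-1}\|\le4$. By Eq.(14), $\|\Phi_MT^s\|\le c\min\{1,M/(s+1)\}$. As $\Phi_M$ commutes with $T$, splitting $T^s$ into two nearly equal powers gives

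$$\|\Phi_MT^s\Phi_{M'}\|\le c\,\frac M{M+s}\cdot\frac{M'}{M'+s}.$$

Insert Eq.(15) in $T_{M_k}\cdots T_{M_1}$ and expand. The term that takes the second summand at the places $i_1<\cdots<i_n$ has norm at most $c(c^2\omega)^nw_{0i_1}\cdots w_{i_n,k+1}$. By Lemma 3.2, the product has norm at most $2c$ whenever

$$\omega\le2\omega_0:=\min\{1/2,\ 1/(96c^2)\}.$$

Finally, let $\|E\|\le\omega_0$, and let $P(\zeta)$ be the product with $\zeta E$ in place of $E$. On $|\zeta|=2$ its norm is at most $2c$. On $|\zeta|=1/\kappa$ each factor has norm at most $1-1/\kappa+\omega_0/\kappa\le1-1/(2\kappa)$. Hadamard's three-circles theorem gives the stated bound for $P(1)$. ∎

## 4 Convergence theorems and consequences

We now return to the method (1).

**Theorem 4.1** Suppose that Eqs.(3) and (4) hold, $H_k\equiv H$ and $q\Gamma<1$. If $\|x_0-x^*\|<(1-q\Gamma)r$, then for every choice of the $M_k$ the iterates of Eq.(1) stay in $S(x^*,r)$ and converge R-linearly to $x^*$. Under Eq.(2), it suffices that

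$$q=\omega_2+\frac{\lambda\omega_1r}2<\frac2{\sqrt{\ln\kappa}+6}.$$

**Proof** As long as the iterates lie in $S(x^*,r)$, their errors form a $q$-sequence. Theorem 3.1(i) keeps the next iterate in the ball and gives convergence. The last assertion follows from Lemma 2.1(i) with $a=1/\kappa$ and $b=1$. ∎

The next theorem shows that growing cycles occur for actual equations.

**Theorem 4.2** Let $H$ satisfy Eq.(4), and let $1<1/q\le\Gamma-c_0\ln(2\Gamma)$. For each of the following descriptions there is a problem with $x^*=0$ and $H_k\equiv H$, satisfying Eq.(3) on all of $R^N$, for which a periodic sequence $M_k$ gives $\|x_k\|\to\infty$.

(i) $f$ is linear, $A(x)$ satisfies Eq.(2) with $\omega_2=q$ and $\omega_1=1+q$, and $x_0$ can be taken arbitrarily close to $x^*$.

(ii) $A$ and $B$ are constant, $f$ is Lipschitz continuous, and $x_0$ can be taken arbitrarily close to $x^*$.

(iii) $A$ and $B$ are constant, $f$ is infinitely differentiable, and $x_0$ is a suitable point of $R^N$.

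**Proof** By Theorem 3.1(ii) there is a growing cycle. Take one with the least number $p$ of steps, and continue it by rescaling. Its vectors are nonzero, and $e_0,\dots,e_{p-1}$ lie on distinct rays. Indeed, if $e_j=te_i$ with $i<j<p$ and $t>0$, then the steps from $i$ to $j$ and from $j$ to $p+i$ form shorter cycles with multipliers $t$ and $\rho/t$. One of these multipliers exceeds 1.

Choose smooth functions $\chi_k$ on the unit sphere with values in $[0,1]$, disjoint supports, and $\chi_k(e_k/\|e_k\|)=1$. Put $E(0)=0$ and

$$E(x)=\sum_{k<p}\chi_k(x/\|x\|)\,\frac{u_k\langle e_k,\cdot\rangle}{\|e_k\|^2},\quad x\ne0.$$

Then $\|E(x)\|\le q<1$, and $E(te_k)te_k=tu_k$ for $t>0$.

For (i), take $f(x)=x$ and $A(x)=(I-E(x))^{-1}$. For (ii), take any nonsingular constant $A$ and $f(x)=A(x-E(x)x)$. This $f$ is positively homogeneous and smooth away from 0, hence Lipschitz continuous. In both cases put $B=A(I-H)^{-1}$. Then $H_k=H$ and $x-A^{-1}f(x)=E(x)x$, so $x_0=te_0$ gives $x_k=te_k$ for every $t>0$.

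For (iii), multiply $E(x)$ in (ii) by a smooth function with values in $[0,1]$ that vanishes near 0 and equals 1 for $\|x\|\ge\min_k\|e_k\|$. Start from $x_0=e_0$. ∎

**Corollary 4.3** Over all dimensions and all self-adjoint positive semidefinite $H$,

$$\inf_{\|H\|\le1-1/\kappa}q^*(H)=\frac{2+o(1)}{\sqrt{\ln\kappa}},\qquad\kappa\to\infty.$$

The damped Jacobi splitting $A=\operatorname{tridiag}(-1,2,-1)$, $B=4I$ of order $N$ is asymptotically extremal. In the Euclidean or the energy norm it has $q^*(H)=(1+o(1))\sqrt{2/\ln N}$.

**Proof** Eq.(7) and Lemma 2.1(i) give $q^*(H)\ge2/(\sqrt{\ln\kappa}+6)$. In the example, $I-H$ has the eigenvalues $\mu_i=\sin^2(i\pi/(2N+2))$, and $\mu_{i+1}/\mu_i\le(1+1/i)^2$. Apply Lemma 2.1(ii) with $n=\lceil\ln N\rceil$, $a=\mu_n$, $b=\mu_N$ and $\theta=(1+1/n)^{-2}$. Both $\Lambda$ and $\ln(1/\mu_1)$ are $(2+o(1))\ln N$. Hence $\Gamma=(1+o(1))\sqrt{(\ln N)/2}$, and Eq.(7) gives the value of $q^*(H)$. For a prescribed large $\kappa$, use the largest $N$ with $1/\mu_1\le\kappa$. ∎

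For this splitting, the bound $1/(2\kappa-1)$ obtained from Ref.[1] is of order $N^{-2}$.

In Theorem 4.2(i), $A(x)$ is discontinuous at $x^*$, which Eq.(2) permits. In (ii), $f$ is not differentiable there. For $q\le\omega_0$, some such irregularity is necessary for local convergence to fail.

**Theorem 4.4** Let $f$ be differentiable at its zero $x^*$. Let $A_k=A(x_k)$ and $B_k=B(x_k)$, where $A(x)$ and $B(x)$ are continuous and nonsingular at $x^*$. Suppose that $H=I-B(x^*)^{-1}A(x^*)$ satisfies Eq.(4) and that

$$\|A(x^*)^{-1}f'(x^*)-I\|\le\omega_0,$$

with the absolute constant of Theorem 3.3. Then there is a ball about $x^*$ from which Eq.(1) converges R-linearly to $x^*$ for every choice of the $M_k$. The ball may depend on the problem and on $\kappa$, but not on the $M_k$.

**Proof** Put $E=I-A(x^*)^{-1}f'(x^*)$ and $H(x)=I-B(x)^{-1}A(x)$. Since $\|H\|<1$, we have $\sup_M\|H(x)^M-H^M\|\to0$ as $x\to x^*$. Thus $e_{k+1}=T_{M_k}e_k+o(\|e_k\|)$, uniformly in $M_k$. By Theorem 3.3,

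$$|e|_*=\sup_{k\ge0}\ \sup_{M_1,\dots,M_k}\vartheta^{-k}\|T_{M_k}\cdots T_{M_1}e\|$$

is a norm equivalent to $\|\cdot\|$, and $|T_Me|_*\le\vartheta|e|_*$ for every $M$. Hence $|e_{k+1}|_*\le\frac{1+\vartheta}2|e_k|_*$ whenever $|e_k|_*$ is small enough. ∎

**Remark 1** We have not determined the best $\omega_0$, but it is less than $5/6$. Take $A=I$, $f(x)=(I-E)x$,

$$H=\begin{pmatrix}0&0\\0&1-1/\kappa\end{pmatrix},\qquad E=\frac16\begin{pmatrix}-3&4\\-4&-3\end{pmatrix},$$

so that $\|E\|=5/6$ in the Euclidean norm. Let $\kappa$ be an integer, and let $M_k$ alternate between 1 and $\kappa^2$. As $\kappa\to\infty$, the product $T_{\kappa^2}T_1$ tends to a matrix with trace $-25/36$ and determinant $-25/72$. This matrix has an eigenvalue below $-1$. So the method diverges for large $\kappa$, also after a slight shrinking of $E$.

**Remark 2** The loss in Theorem 4.2 requires the $M_k$ to decrease at times. Put $V_k=\langle(I-H^{M_k})^{-1}e_k,e_k\rangle$. Convexity of the square, applied to each coordinate of Eq.(6) in an eigenbasis of $H$, gives

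$$\langle(I-H^{M_k})^{-1}e_{k+1},e_{k+1}\rangle\le V_k-\|e_k\|^2+\|u_k\|^2.$$

If $q<1$ and $M_{k+1}\ge M_k$, then $V_{k+1}\le(1-(1-q^2)/\kappa)V_k$. For nondecreasing $M_k$ the threshold is therefore 1, as it is for exact inner solutions.

## References

[1] WU Min. New convergence theorems for Newton-like-iterative methods[J]. Journal of Zhejiang University of Science and Technology, 2010(22): 241-246.

[2] YPMA T J. Convergence of Newton-like-iterative methods[J]. Numer Math, 1984(45): 241-251.

[3] ORTEGA J M, RHEINBOLDT W C. Iterative Solution of Nonlinear Equations in Several Variables[M]. New York: Academic Press, 1970.

[4] SHERMAN A H. On Newton-iterative methods for the solution of systems of nonlinear equations[J]. SIAM J Numer Anal, 1978(15): 755-771.

[5] NICHOLS N K. On the convergence of two-stage iterative processes for solving linear equations[J]. SIAM J Numer Anal, 1973(10): 460-469.

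[6] GOLUB G H, OVERTON M L. The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems[J]. Numer Math, 1988(53): 571-593.

[7] BONAZZOLI M, HADDAR H, VU T A. On the convergence analysis of one-shot inversion methods[EB/OL]. arXiv:2404.07526, 2024.

[8] LANZKRON P J, ROSE D J, SZYLD D B. Convergence of nested classical iterative methods for linear systems[J]. Numer Math, 1991(58): 685-702.

[9] FROMMER A, SZYLD D B. H-splittings and two-stage iterative methods[J]. Numer Math, 1992(63): 345-356.

[10] MIGALLÓN V, PENADÉS J. Convergence of two-stage iterative methods for Hermitian positive definite matrices[J]. Appl Math Lett, 1997(10): 79-83.

[11] KALTON N J, PORTAL P. Remarks on $\ell_1$ and $\ell_\infty$-maximal regularity for power-bounded operators[J]. J Aust Math Soc, 2008(84): 345-365.

[12] DAHLEH M A, OHTA Y. A necessary and sufficient condition for robust BIBO stability[J]. Systems Control Lett, 1988(11): 271-275.

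[13] PALENCIA C. A stability result for sectorial operators in Banach spaces[J]. SIAM J Numer Anal, 1993(30): 1373-1384.

[14] NAGY B, ZEMÁNEK J. A resolvent condition implying power boundedness[J]. Studia Math, 1999(134): 143-151.

[15] LYUBICH Yu. Spectral localization, power boundedness and invariant subspaces under Ritt's type condition[J]. Studia Math, 1999(134): 153-167.
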